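\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\pw}[1]{\mathsf{PW}\langle #1\rangle}
\newcommand{\wpw}[1]{\mathsf{WPW}\langle #1\rangle}

\title{A Dichotomy for Possible Winners in Spatial Voting\\ with Two or More Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial spatial voting, the candidates are known points of $\R^d$, the ideal point of each voter is only known to lie in an axis-parallel box, and voters rank candidates by Euclidean distance. We determine the complexity of the possible winner problem for all pure positional scoring rules in every fixed dimension $d\ge2$. Plurality and veto are known to be tractable, and we prove that the problem is NP-complete for every other pure rule with polynomial-time computable scores. This covers Borda, $2$-approval, and, for $k\ge2$, $k$-veto and $k$-truncated Borda. Hardness was previously known for $k$-approval with fixed $k\ge3$. It holds in the plane, for any tie-breaking, and even if every voter's opinion on the second issue is known exactly. Finally, we show that with weighted voters and $d\ge2$ the problem is NP-complete for every fixed non-constant score vector on at least three candidates. This answers a question of Shachnai, Shavitt and Wiese.
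\end{abstract}

\section{Introduction}

In a spatial election there are $d$ issues, and each voter and each candidate is described by a point of $\R^d$ that lists her opinions on them. A voter ranks the candidates from the nearest to the farthest. The platforms of the candidates are usually public, whereas a voter can be located only roughly. Imber et al.~\cite{imber} model this by giving, for each voter and each issue, an interval that contains her opinion. The \emph{possible winner} problem $\pw d$ asks whether the voters can be placed within these intervals so that a given candidate wins.

We study this problem for positional scoring rules, where a candidate receives $s(i)$ points from each voter who ranks it in position $i$. When incomplete preferences are given as partial orders, there is a complete classification. Among the \emph{pure} rules, whose score vector grows by one entry when a candidate is added, plurality and veto are tractable and all others are NP-complete~\cite{betzler,xia,baumeister12}. A main reason to study the spatial model is that geometry may remove this hardness. In one dimension it often does: $\pw1$ is in P for all two-valued rules and all weighted veto rules~\cite{imber}, and Shachnai, Shavitt and Wiese~\cite{ssw} proved the same for all rules with a constant number of non-zero scores.

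Much less is known for $d\ge2$. Plurality and veto are tractable, and $k$-approval is NP-complete for fixed $k\ge3$~\cite{imber}. For every rule the problem is fixed-parameter tractable in the number $m$ of candidates~\cite{ssw}. This leaves three questions. (1) Is any pure rule besides plurality and veto tractable with two issues? Natural rules to try are $2$-approval, $2$-veto and Borda. (2) Does it help if the uncertainty concerns only one of the issues? (3) What is the complexity of the weighted problem $\wpw d$ for $d\ge2$? The last question is posed in~\cite{ssw} for two-valued rules. We settle all three; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}l|ccc@{}}
\toprule
\textbf{Problem} & \textbf{Plurality, veto} & \textbf{$k$-approval, $k\ge3$} & \textbf{All other pure rules}\\
\midrule
$\pw d$ & in P \cite{imber} & NP-c \cite{imber} & NP-c [Theorem~\ref{thm:dichotomy}]\\[0.4em]
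$\wpw d$ & \multicolumn{3}{c}{NP-c for every fixed non-constant score vector with $m\ge3$ [Theorem~\ref{thm:weighted}]}\\
\bottomrule
\end{tabular}
\caption{The complexity for fixed $d\ge2$ (NP-c stands for NP-complete). For weighted voters, hardness of $k$-approval with $k<m/2$ and of Borda with $m=4$ was known already for $d=1$~\cite{ssw}.}
\label{tab}
\end{table}

Our main result is that, for every fixed $d\ge2$, $\pw d$ is NP-complete for every pure rule other than plurality and veto. As usual, the scores are assumed to be computable in polynomial time. Thus two issues already give the same classification as arbitrary partial orders, although $m$ points in the plane induce only $O(m^4)$ rankings. The result holds even if each voter is confined to a horizontal segment. Purity plays only a minor role: the reduction works for \emph{any} sufficiently long non-constant score vector that is not of plurality or veto type, however large its entries are.

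The plane presents two obstacles. The first concerns rules such as $2$-veto, which depend only on the farthest candidates. The farthest-point Voronoi diagram is a tree, so it leaves little room for connecting local gadgets. We connect them instead through voters with long segments, whose sets of options are nested. The second obstacle is that reductions for scoring rules normally fix the initial scores by adding arbitrary rankings, and almost none of these are available in the plane.

We treat the two obstacles separately. We first encode a scheduling problem by elections on a line in which each candidate also has a \emph{valence}, a bonus on which all voters agree. Three such encodings suffice for all rules. We then bend the line into a short arc of a circle, and fix the initial scores with voters that exist in the plane.

Finally, we prove that for $d\ge2$ the weighted problem is NP-complete for each fixed non-constant score vector with $m\ge3$. In particular, the two-valued rules that are tractable for $\wpw1$ by~\cite{ssw} are hard in the plane.

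\subsection{Related Work}

Possible winners were introduced by Konczak and Lang~\cite{konczak}. The classification for partial orders is due to Betzler and Dorn~\cite{betzler}, Xia and Conitzer~\cite{xia}, and Baumeister and Rothe~\cite{baumeister12}. Chakraborty and Kolaitis~\cite{chakraborty} extended it to partial chains, and Kenig~\cite{kenig} studied partitioned preferences. These results do not transfer to our setting, since partial orders and partial spatial profiles are incomparable~\cite{imber}. From this line of work we take the idea of adjusting scores by cyclically shifted votes in which one candidate trades places with a dummy~\cite{betzler,baumeister11}. Lemma~\ref{lem:top} realizes that idea in the plane.

The closest works are~\cite{imber} and~\cite{ssw}. Both obtain algorithms for $d=1$ by reducing to scheduling problems, while we reduce in the opposite direction. Our starting point is a variant of scheduling with discrete starting times, whose hardness goes back to Nakajima and Hakimi~\cite{nakajima}; see also Spieksma~\cite{spieksma}. Springham et al.~\cite{springham} study incomplete spatial preferences in multiwinner elections, with a focus on elicitation.

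Valence is a standard ingredient of spatial models in political science; see, e.g.,~\cite{groseclose}. We also use the correspondence between Voronoi diagrams and convex hulls of lifted points~\cite{edelsbrunner}, and a set with distinct pairwise sums in the style of Erd\H{o}s and Tur\'an~\cite{erdos}. Our proof for weighted voters follows the usual pattern of reductions from \textsc{Partition}~\cite{conitzer,ssw}.

\section{Preliminaries}

\subsection{Partial Spatial Voting}

Let $[k]=\{1,\dots,k\}$. There are $m$ candidates, located at distinct rational points of $\R^d$. A \emph{partial spatial profile} assigns to each voter $v_j$ a box $P_j=[\ell_{j,1},u_{j,1}]\times\dots\times[\ell_{j,d},u_{j,d}]$ with rational bounds. A voter is \emph{fixed} if her box is a point. A \emph{spatial completion} selects a point $T_j\in P_j$ for each $j$. Voter $v_j$ then ranks the candidates by increasing Euclidean distance from $T_j$, and we call such a ranking a \emph{ranking completion} of $v_j$. Ties are broken by a given linear order, which may be common to all voters~\cite{ssw} or depend on the voter~\cite{imber}. Our reductions are correct however ties are broken.

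\subsection{Voting Rules}

A \emph{score vector} is a sequence of integers $s(1)\ge\dots\ge s(m)$. Its \emph{gaps} are $\delta_i=s(i)-s(i+1)$ for $i\in[m-1]$. A voter gives $s(i)$ points to the candidate she ranks in position $i$, and the candidates with the highest total are the \emph{winners}. Adding a constant to $s$, or multiplying it by a positive number, does not change the winners, and we identify such vectors. We call $s$ \emph{simple} if it is constant, or its only positive gap is $\delta_1$ (plurality), or its only positive gap is $\delta_{m-1}$ (veto).

A \emph{positional scoring rule} has a non-constant score vector $s_m$ for each $m\ge2$. We assume throughout that $s_m$ can be computed in time polynomial in $m$. The rule is \emph{pure} if each $s_{m+1}$ arises from $s_m$ by inserting one entry.

\begin{definition}
Given candidates in $\R^d$, a partial spatial profile and a candidate $c^*$, the problem $\pw d$ asks whether $c^*$ is a winner in some spatial completion.
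\end{definition}

The problem is in NP: we guess a ranking for each voter and check by linear programming that it is a ranking completion. The following observation lets us discard the end of a score vector.

\begin{lemma}\label{lem:pad}
Let $m'\le m$. An instance for $(s(1),\dots,s(m'))$ can be turned into an equivalent instance for $(s(1),\dots,s(m))$ by adding $m-m'$ candidates.
\end{lemma}

\begin{proof}
Place the new candidates so far away that every voter always ranks them below all the old ones. The old candidates keep their scores, and no voter gives a new candidate more points than she gives $c^*$.
\end{proof}

\section{Encoding Schedules on a Line with Valences}\label{sec:line}

This section contains the combinatorial part of the reduction. We define a scheduling problem and an auxiliary type of election, and we encode the former by the latter for three kinds of score vectors.

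\subsection{The Two-Choice Scheduling Problem}

An instance $\I$ of \emph{two-choice scheduling} has $N$ jobs and time slots $1,\dots,L$. Slot $\ell$ has a capacity $\kappa_\ell\in\{0,\dots,N\}$. Job $j$ has two intervals of slots, $I_j=[p_j,q_j]$ and $I'_j=[p'_j,q'_j]$, where $1\le p_j\le q_j<p'_j\le q'_j\le L$. The instance is \emph{feasible} if one can choose one interval for each job so that each slot $\ell$ lies in at most $\kappa_\ell$ chosen intervals.

\begin{lemma}\label{lem:sched}
Two-choice scheduling is NP-hard.
\end{lemma}

\begin{proof}
Take a CNF formula with non-empty clauses. By adding clauses $x\vee\neg x$, assume that each variable occurs with both signs. Create a slot of capacity $1$ for each occurrence of a literal, with the occurrences of the same literal in consecutive slots. For each clause with $k$ literals create a slot of capacity $k-1$. Each variable $x$ has a job that takes either all slots of $x$ or all slots of $\neg x$. Each occurrence has a job that takes either its own slot or the slot of its clause.

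Given a satisfying assignment, let the variable jobs take the slots of the false literals. In each clause, let one true occurrence take its own slot and let the others take the clause slot. Conversely, given a feasible choice, declare false the literals taken by the variable jobs. In each clause some occurrence takes its own slot, so its literal is true.
\end{proof}

\subsection{Valence Systems}

\begin{definition}
A \emph{valence system} has a set $K$ of $h$ candidates and $n$ voters. Each candidate $c$ has an integer \emph{position} $t_c$ and a rational \emph{valence} $r_c$, and the positions are distinct. Each voter has a rational \emph{intensity} $y\ne0$ and a closed interval of positive length with rational endpoints. At a point $\xi$ of her interval, her utility for $c$ is
\[
f_c(\xi,y)=r_c-y\,(t_c-\xi)^2 .
\]
A ranking is \emph{weakly available} to her if at some point of her interval the utilities are non-increasing along the ranking. It is \emph{strictly available} if at some point they are strictly decreasing.
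\end{definition}

The intensity may be negative. For distinct candidates $c,e$ we have
\begin{equation}\label{eq:wall}
f_e-f_c=2y\,(t_e-t_c)\bigl(\xi-\xi_{ce}(y)\bigr),\qquad\text{where}\quad \xi_{ce}(y)=\frac{t_c+t_e}{2}+\frac{r_c-r_e}{2y\,(t_e-t_c)} .
\end{equation}
So a voter is indifferent between $c$ and $e$ only at the \emph{crossing} $\xi_{ce}(y)$. If $|y|\ge10\,|r_c-r_e|$, the crossing lies within $1/20$ of the midpoint of $t_c$ and $t_e$.

Let $w$ be a score vector of length $h$. In this section $\delta_i$ denotes the gaps of $w$. A \emph{target} is a vector $(\tau_c)_{c\in K}$, given together with integers $\lambda_{c,i}$, such that
\begin{equation}\label{eq:target}
\tau_c=n\,w(h)+\sum_{i=1}^{h-1}\lambda_{c,i}\,\delta_i\quad\text{for all }c\in K,\qquad\text{and}\qquad\sum_{c\in K}\tau_c=n\sum_{i=1}^h w(i).
\end{equation}
By the second condition, if no candidate scores more than its target, then every candidate scores exactly its target. The \emph{size} of the system is the least integer $B\ge2$ that bounds $h$, $n$, and the absolute values of all positions, all $\lambda_{c,i}$, and the numerators and denominators of all valences, intensities and endpoints.

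\begin{definition}\label{def:encode}
A valence system with a target $\tau$ \emph{encodes} $\I$ under $w$ if the following hold.
\begin{itemize}
\item If $\I$ is feasible, then the voters have strictly available rankings whose scores are $\tau$.
\item If the voters have weakly available rankings whose scores are $\tau$, then $\I$ is feasible.
\end{itemize}
\end{definition}

An encoding remains an encoding, with the same $\lambda_{c,i}$, when a constant is added to $w$. Moreover, negating all valences and intensities reverses all rankings. This \emph{reversal} turns an encoding under $w$ into an encoding under $(-w(h),\dots,-w(1))$, with target $-\tau$ and coefficients $n-\lambda_{c,h-i}$.

In the next three lemmas, ``we can construct'' means that the system is computed in polynomial time and that its size is bounded by a polynomial in $N+L$ that does not depend on $w$.

\subsection{A Gap in the Middle}

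Suppose first that there are many positions on both sides of a positive gap. Then any two adjacent candidates can be shifted to this gap. Nothing is assumed about the other gaps.

\begin{lemma}\label{lem:middle}
Let $k=L+1+4N$. We can construct a valence system with $2k$ candidates that encodes $\I$ under every $w$ with $\delta_k>0$.
\end{lemma}

\begin{proof}
\emph{Candidates.} There are $k$ \emph{core} candidates, all of valence $0$: $e_0,\dots,e_L$, and $a_j,b_j,c_j,d_j$ for each job $j$. Split them into the $G=L+1+2N$ groups $\{e_\ell\}$, $\{b_j,a_j\}$ and $\{c_j,d_j\}$, numbered $1,\dots,G$ so that $\{b_j,a_j\}$ precedes $\{c_j,d_j\}$. Let $\sigma_g=10(g+2Gg^2)$. According to its type, group $g$ gets the positions
\[
t_{e_\ell}=\sigma_g,\qquad (t_{b_j},t_{a_j})=(\sigma_g,\sigma_g+1),\qquad\text{or}\qquad (t_{c_j},t_{d_j})=(\sigma_g,\sigma_g+2).
\]
The residue of $(\sigma_g+\sigma_{g'})/10$ modulo $2G$ determines $g+g'$. Hence $\sigma_g+\sigma_{g'}$ also determines $g^2+g'^2$, and thus the multiset $\{g,g'\}$. Call a pair of core candidates \emph{special} if it contains some $e_\ell$, or if it consists of one of $a_j,b_j$ and one of $c_j,d_j$ for the same $j$. It follows that no other pair of core candidates has the same sum of positions as a special pair. So the crossing of a special pair is at distance at least $1/2$ from all other crossings of core candidates.

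There are also $k$ \emph{shifters} $z_1,\dots,z_k$, where $z_i$ has position $T+i$ and valence $(T+i)^2(i+\frac12)$. All voters will have $y\in[k]$ and $0\le\xi\le\sigma_G+3$. On this range the utility of $z_i$ is $T^2(i+\frac12-y)$, up to an error of at most $T$ times a polynomial in $k$. For a sufficiently large, polynomially bounded $T$, the shifters are therefore always strictly ordered by their indices. Those with $i\ge y$ are above the whole core, and the others are below it. The core is ranked by distance from $\xi$. Thus, by choosing $y$, we can shift the core down by any number of positions from $1$ to $k$.

\emph{Voters.} For a special pair $u,v$, a \emph{switch $u\to v$ at position $i$} is a voter whose interval has length $1/2$ and is centered at the crossing of $u$ and $v$, and whose intensity puts $u,v$ in positions $i,i+1$. Exactly two rankings are weakly available to her, and both are strictly available. Her \emph{default} ranking has $u$ above $v$. Turning the switch on moves $\delta_i$ points from $u$ to $v$. A switch at position $k$ exists for every special pair.

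Fix a job $j$, drop the index $j$, and let $S=t_b+t_c$. The \emph{main voter} of the job has the interval $[\frac S2-\frac14,\frac{S+3}2+\frac14]$. The crossings in this interval are those of $bc$, $ac$, $bd$ and $ad$, in this order. So her ranking of these four candidates passes through
\[
abcd,\quad acbd,\quad cabd,\quad cadb,\quad cdab,
\]
and no other pair changes its order. The four positions are consecutive, since another candidate below $a$ and above $d$ would have to stay so. Choose her intensity so that these positions are $k-1,\dots,k+2$. Her default is $abcd$. Let $X\ge U\ge V\ge Z$ be the $0/1$ indicators of the four successive swaps. Relative to her default, she moves $\delta_kX$ points from $b$ to $c$, $\delta_{k-1}U$ from $a$ to $c$, $\delta_{k+1}V$ from $b$ to $d$, and $\delta_kZ$ from $a$ to $d$.

The job also has six switches, listed with their indicators. The first two use the intensity of the main voter.
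\begin{itemize}
\item $c\to a$ at position $k-1$ ($U'$), and $d\to b$ at position $k+1$ ($V'$).
\item $e_{p-1}\to b$ ($X_1$), $c\to e_q$ ($X_2$), $e_{q'}\to a$ ($Z_1$) and $d\to e_{p'-1}$ ($Z_2$), all at position $k$.
\end{itemize}
Finally, each slot $\ell$ has $\kappa_\ell$ switches $e_{\ell-1}\to e_\ell$ at position $k$.

\emph{Target.} Let $\nu_\ell$ be the number of jobs with $\ell\in I'_j$. Start from the scores of the default rankings and, for each $\ell\in[L]$, move $(\kappa_\ell-\nu_\ell)\delta_k$ points from $e_{\ell-1}$ to $e_\ell$. The result is $\tau$.

\emph{Correctness.} Let $A=\delta_{k-1}(U-U')$ and $D=\delta_{k+1}(V-V')$. The candidates $c,a,b,d$ of a job meet their targets if and only if, respectively,
\[
\delta_k(X-X_2)+A=0,\quad \delta_k(Z_1-Z)-A=0,\quad \delta_k(X_1-X)-D=0,\quad \delta_k(Z-Z_2)+D=0 .
\]
Suppose that these equations hold. If $A>0$ or $D>0$, then $X=1$, and the first or the third equation fails. If $A<0$ or $D<0$, then $Z=0$, and the second or the fourth fails. Hence $A=D=0$, $X_1=X_2=X$ and $Z_1=Z_2=Z$. The net effect of job $j$ is then to move $\delta_kX_j$ points from $e_{p_j-1}$ to $e_{q_j}$, and $\delta_kZ_j$ points from $e_{q'_j}$ to $e_{p'_j-1}$.

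Let $x_\ell$ be the number of switches of slot $\ell$ that are on. Summing the scores of $e_\ell,\dots,e_L$, we see that the remaining core candidates meet their targets if and only if
\begin{equation}\label{eq:load}
\sum_{j:\,\ell\in I_j}X_j+\sum_{j:\,\ell\in I'_j}(1-Z_j)+x_\ell=\kappa_\ell\qquad\text{for all }\ell\in[L].
\end{equation}
Choose $I_j$ if $X_j=1$. Otherwise $Z_j=0$, and we choose $I'_j$. By~\eqref{eq:load} this choice is feasible. Conversely, given a feasible choice, set all indicators of job $j$ to $1$ if $I_j$ is chosen and to $0$ otherwise, and pick $x_\ell$ to satisfy~\eqref{eq:load}. The shifters always meet their targets.
\end{proof}

\subsection{Two Scores at One End}

If only the first two positions earn points, shifting is not possible. We use voters with long intervals instead. The intensity of such a voter determines which candidates she can support.

\begin{lemma}\label{lem:end}
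We can construct a valence system with $5N+2$ candidates that encodes $\I$ under every $w=(\alpha,\beta,0,\dots,0)$ with $\alpha\ge\beta>0$.
\end{lemma}

\begin{proof}
\emph{Candidates.} The \emph{core} consists of \emph{anchors} $o_0,\dots,o_N$, with $o_j$ at position $5j$, and of candidates $b_j,a_j,c_j,d_j$ at positions $5j-4,5j-3,5j-2,5j-1$ for each job $j$. Anchors have valence $0$ and \emph{level} $0$. The other core candidates have a level and two \emph{parents}:
\[
\begin{array}{c|cccc}
e & a_j & d_j & c_j & b_j\\\hline
\lev(e) & p_j-1 & q_j & p'_j-1 & q'_j\\
\text{parents} & o_{j-1},\,o_j & a_j,\,o_j & a_j,\,d_j & o_{j-1},\,a_j
\end{array}
\]
The levels in this table are non-decreasing from left to right. In this order, if $e$ has the parents $u,v$ with $t_u<t_e<t_v$, we set
\[
r_e=\frac{(t_v-t_e)\,r_u+(t_e-t_u)\,r_v}{t_v-t_u}-\lev(e)\,(t_e-t_u)(t_v-t_e).
\]
These valences are non-positive, of magnitude $O(L)$, and have bounded denominators.

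Consider the points $Q_e(y)=(t_e,\,r_e-y\,t_e^2)$ of the core candidates. We claim that $Q_e(y)$ lies strictly below their upper convex hull if $0\le y<\lev(e)$, lies on it if $y=\lev(e)$, and is a vertex of it if $y>\lev(e)$.

The height of $Q_e(y)$ above the chord between its parents is $(y-\lev(e))(t_e-t_u)(t_v-t_e)$, which gives the first statement. The second statement for $e$ implies the third, because increasing $y$ adds a strictly concave function of $t$ to the heights. The second statement holds for the anchors, since all valences are non-positive. For the other candidates we use induction along the table. Let $y=\lev(e)$. Both parents of $e$ are on the upper hull by induction. Every candidate strictly between them has level at least $\lev(e)$, so it lies on or below the chord between its own parents and is not a vertex. Hence the chord between the parents of $e$ is part of the upper hull, and $Q_e(y)$ lies on this chord. This proves the claim.

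Since $f_e(\xi,y)+y\xi^2=(r_e-y\,t_e^2)+2y\xi\,t_e$, the claim has the following consequence for $y=\ell+\frac12$ with $\ell\in\{0,\dots,L\}$. If $\lev(e)\le\ell$, then $e$ is the unique best core candidate on an open interval of values $\xi$. If $\lev(e)>\ell$, then $e$ is never a best core candidate.

\emph{Voters.} A \emph{sweeper of level $\ell$}, for $\ell\in\{0,\dots,L\}$, has intensity $\ell+\frac12$ and an interval that contains all her crossings of core candidates in its interior. Let $\nu_\ell$ be the number of candidates of level at least $\ell$ among $a_1,c_1,\dots,a_N,c_N$. We create $2N$ sweepers so that, for each $\ell\in[L]$, the number of sweepers of level at least $\ell$ is
\[
S_\ell=\min\{2N,\ \nu_1+\kappa_1,\ \dots,\ \nu_\ell+\kappa_\ell\}.
\]
Let $Y=L+2+\lceil10\max_e|r_e|\rceil$. Each job $j$ has two voters of intensity $Y$, with the intervals $[t_{a_j}-\frac14,t_{c_j}+\frac14]$ and $[t_{a_j}+\frac14,t_{c_j}-\frac14]$.

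We add one more candidate $z$, with position $T$ and valence $(L+1)T^2$. Its utility is $T^2(L+1-y)+2yT\xi-y\xi^2$. For a sufficiently large, polynomially bounded $T$, all sweepers always rank $z$ first, and all job voters always rank $z$ last.

A sweeper of level $\ell$ can therefore rank second exactly the core candidates of level at most $\ell$. For the job voters, all crossings of core candidates are within $1/20$ of the corresponding midpoints. Dropping the index $j$, the ranking of the first voter of a job can begin with exactly $ab$, $ac$, $ca$ or $cd$, and that of the second with $ac$ or $ca$. These statements hold for both weak and strict availability.

\emph{Target.} Let $\tau_z=2N\alpha$, $\tau_{a_j}=\tau_{c_j}=\alpha+\beta$ and $\tau_{b_j}=\tau_{d_j}=\beta$, and let the anchors have target $0$. There are $4N$ voters, so~\eqref{eq:target} holds.

\emph{Correctness.} Suppose that the target is met. If both voters of a job rank the same candidate first, then $2\alpha\le\alpha+\beta$. In that case $\alpha=\beta$, and we can exchange the first two candidates of the second voter without changing any score. So it suffices to consider rankings in which the two voters of each job have different first choices. Together they then give $\alpha$ points to each of $a$ and $c$, and $\beta$ further points to each member of $\{a,b\}$, $\{a,c\}$ or $\{c,d\}$. All three cases can occur.

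Call the other two candidates of the job \emph{open}. They form the set $\{c,d\}$, $\{b,d\}$ or $\{a,b\}$. The target is met if and only if each open candidate is ranked second by exactly one sweeper. Say that job $j$ \emph{uses} $I_j$ if $d_j$ is open, and uses $I'_j$ if $b_j$ is open. In the three cases it uses $I_j$ only, both intervals, or $I'_j$ only. Let $x_\ell$ be the number of used intervals that contain $\ell$. Exactly one of $a_j,d_j$ and exactly one of $c_j,b_j$ is open, so the number of open candidates of level at least $\ell$ is $\nu_\ell+x_\ell$.

Sort the $2N$ open candidates and the $2N$ sweepers by level. This shows that they can be matched if and only if $\nu_\ell+x_\ell\le S_\ell$ for all $\ell\in[L]$. The left side is at most $2N$ and is non-increasing in $\ell$. Hence the condition is equivalent to $x_\ell\le\kappa_\ell$ for all $\ell$, which can be achieved if and only if $\I$ is feasible.
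\end{proof}

\subsection{One Score at Each End}

Call a valence system \emph{split} if its candidates are partitioned into $K^+$ and $K^-$, with $|K^+|\ge1$ and $|K^-|\ge2$, so that every voter, at every point of her interval, strictly prefers all of $K^+$ to all of $K^-$.

\begin{lemma}\label{lem:both}
We can construct a split valence system with $N+L+2$ candidates that encodes $\I$ under every $w=(\gamma,0,\dots,0,-\alpha)$ with $\gamma,\alpha>0$.
\end{lemma}

\begin{proof}
\emph{Candidates.} Let $K^-=\{e_0,\dots,e_L\}$, where $e_\ell$ has position $\ell$ and valence $0$. Let $T=2N(L+1)$ and $\theta_j=2T+2j-1$. Let $K^+=\{g_0,\dots,g_N\}$, where $g_j$ has position $-T-j$ and $r_{g_j}=r_{g_{j-1}}-j\theta_j$ for $j\ge1$. All voters will have $0\le\xi\le L+1$ and $y=-\eta$ with $0<\eta\le N$. We take $r_{g_0}$ large enough for the system to be split on this range. Each voter then ranks last a candidate $e_\ell$ that is nearest to $\xi$. Moreover,
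\begin{equation}\label{eq:g}
f_{g_j}-f_{g_{j-1}}=\theta_j\bigl(\eta\,(1+2\xi/\theta_j)-j\bigr),\qquad 1\le1+2\xi/\theta_j<1+\tfrac1{2N}.
\end{equation}

\emph{Voters.} For each job $j$ and each of its two intervals $[p,q]$, there is a voter with the interval $[p-1,q+\frac14]$ and with $\eta=j/(1+2q/\theta_j)$. Then $j-\frac12<\eta<j$. By~\eqref{eq:g}, her utilities strictly increase along $g_0,\dots,g_{j-1}$ and strictly decrease along $g_j,\dots,g_N$. Her first choice is $g_{j-1}$ if $\xi<q$, it is $g_j$ if $\xi>q$, and it is one of the two if $\xi=q$. For each slot $\ell$ there are $\kappa_\ell$ voters with the interval $[\ell-1,\ell]$ and $\eta=\frac12$. They always rank $g_0$ first.

\emph{Target.} Start from the scores obtained when every voter is at her left endpoint. Move one first place from $g_{j-1}$ to $g_j$ for each $j\in[N]$, and move $\kappa_\ell$ last places from $e_{\ell-1}$ to $e_\ell$ for each $\ell\in[L]$. The result is $\tau$.

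\emph{Correctness.} Say that a voter \emph{passes} $\ell$ if her last candidate is among $e_\ell,\dots,e_L$ although at her left endpoint it is not. Sum the scores over $g_j,\dots,g_N$ and over $e_\ell,\dots,e_L$. This shows that the target is met if and only if exactly one voter of each job $j$ ranks $g_j$ first and exactly $\kappa_\ell$ voters pass each $\ell$.

If the voter of the interval $[p,q]$ of job $j$ ranks $g_j$ first, then $\xi\ge q$, so she passes all $\ell\in[p,q]$. Hence, if the target is met, these intervals form a feasible choice. Conversely, given a feasible choice, put the voters of the chosen intervals near their right endpoints and the other job voters near their left endpoints. Then let as many voters of slot $\ell$ pass $\ell$ as are needed to reach $\kappa_\ell$. All these points can be chosen to avoid the crossings.
\end{proof}

\section{$\pw d$ with Arbitrary Scoring Rules}\label{sec:plane}

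We now turn encodings into instances of $\pw2$. We first realize a valence system in the plane. We then add voters who make the targets equal to the number of points that each candidate can afford without beating $c^*$.

\subsection{From the Line to the Plane}

Let $\mathbf u(\theta)=(\sin\theta,\cos\theta)$. Positions become angles, valences become small radial displacements, and the voters are placed near the center of the circle.

\begin{lemma}\label{lem:circle}
There is an integer constant $C\ge1$ with the following property. Take a valence system of size $B$, and let $0<\omega\le B^{-C}$ and $0<\varepsilon\le\omega^3$. Place each candidate $c$ at $Q_c=(1-\varepsilon r_c)\,\mathbf u(t_c\omega)$. Give a voter of intensity $y$ the horizontal segment traced by
\[
V(\xi)=\varepsilon\left(\frac{2y\xi}{\omega},\ \frac{2y}{\omega^2}\right)
\]
as $\xi$ ranges over her interval. Then each of her ranking completions is weakly available, and each of her strictly available rankings is a ranking completion. This remains true if all coordinates are rounded to multiples of $\varepsilon^2$.
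\end{lemma}

\begin{proof}
Write $V=V(\xi)$. By the Taylor expansions of sine and cosine,
\begin{align*}
\frac{\|V\|^2+1-\|V-Q_c\|^2}{2\varepsilon}
&=r_c-\frac{\varepsilon r_c^2}{2}+(1-\varepsilon r_c)\left(2y\xi\,\frac{\sin t_c\omega}{\omega}+2y\,\frac{\cos t_c\omega}{\omega^2}\right)\\
&=f_c(\xi,y)+y\xi^2+\frac{2y}{\omega^2}+O(B^5\omega).
\end{align*}
Each point of a rounded segment is within $O(\varepsilon^2)$ of some $V(\xi)$, and conversely. So rounding changes squared distances by $O(\varepsilon^2)$, which is absorbed by the error term. Thus the distances order two candidates strictly, and in the same way as their utilities at $\xi$, unless these utilities differ by $O(B^5\omega)$.

Call the voter's crossings and the two endpoints of her interval \emph{critical}. Critical values are rationals with denominators $B^{O(1)}$, so distinct ones differ by at least some $\mu=B^{-O(1)}$. By~\eqref{eq:wall}, $|f_c-f_e|\ge|\xi-\xi_{ce}(y)|/B$. Hence, for large $C$, distances and utilities agree on every pair whose crossing is at least $\mu/4$ away from $\xi$.

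Consider a ranking completion obtained at $\xi$. If no critical value is within $\mu/4$ of $\xi$, it is the ranking by utility at $\xi$. Otherwise there is exactly one such value $\xi_0$, and it belongs to the interval because the endpoints are critical. Every pair that is not tied at $\xi_0$ is then ordered as at $\xi_0$. In both cases the ranking is weakly available. Conversely, a strictly available ranking is the ranking by utility at the midpoint of two consecutive critical values in the interval. There the distances give the same ranking.
\end{proof}

We call an instance of $\pw2$ \emph{restricted} if every box is a horizontal segment or a point, and all coordinates are integers. We say that it \emph{represents} $\I$ if, for every way of breaking ties, $c^*$ is a possible winner exactly when $\I$ is feasible.

\subsection{Setting the Scores Near the Top}

The next lemma applies to any block of consecutive entries of $s$ that starts early enough. Here $\delta_i$ denotes the gaps of $s$.

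\begin{lemma}\label{lem:top}
Suppose that a valence system of size $B$ encodes $\I$ under $(s(p+1),\dots,s(p+h))$. Let $M=7B^C+p$. If $s$ has length $m\ge2M$, then we can compute a restricted instance for $s$ that represents $\I$. The running time and the coordinates are polynomial in $m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pad} we may assume that $m=2M$. We normalize $s$ so that $s(M+1)=0$. Let $\omega=2\pi/M$, $\rho=M^2$ and $\varepsilon=M^{-C'}$, for a sufficiently large integer constant $C'$.

\emph{Candidates.} There are $M$ \emph{ring} candidates $a_k$, for $k\in\Z_M$, where $a_k$ lies in direction $\mathbf u(k\omega)$. Each $c\in K$ is the ring candidate with index $t_c$, placed as in Lemma~\ref{lem:circle}. These indices are distinct, since $M>2B$. One further ring candidate is $c^*$, at radius $1+2\sqrt\varepsilon$. The rest are \emph{fillers}: $p$ of them are at radius $1-\sqrt\varepsilon$, and the others at radius $1+\sqrt\varepsilon$. There are also $M$ \emph{dummies} $z_k=\rho\,\mathbf u((k+\frac14)\omega)$.

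The $n$ voters of the system are placed as in Lemma~\ref{lem:circle}. For large $C'$ they are within $\sqrt\varepsilon/10$ of the origin, and $K$ is within $\sqrt\varepsilon/10$ of the unit circle. So they rank the $p$ inner fillers first, then $K$, then the outer fillers, then $c^*$, and then the dummies. In particular, $K$ occupies positions $p+1,\dots,p+h$, and $c^*$ has position $M$.

\emph{Fixed voters.} Suppose for the moment that all ring candidates have radius exactly $1$. Consider a voter at $R\,\mathbf u((k+\frac14)\omega)$ with $|R-\rho/2|\le1$. She orders the ring as
\[
\pi_k=(a_k,\ a_{k+1},\ a_{k-1},\ a_{k+2},\ a_{k-2},\ \dots).
\]
Her squared distance to the $i$th candidate of $\pi_k$ is $R^2+1-2R\chi_i$, where $\chi_i=\cos((2i-1)\omega/4)$. For $i<M$ we have $\chi_i-\chi_{i+1}=2\sin(i\omega/2)\sin(\omega/4)=\Omega(M^{-2})$. She prefers $z_k$ to the $i$th candidate exactly when $R$ exceeds
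\[
R_i=\frac{\rho^2-1}{2(\rho-\chi_i)} .
\]
Here $\frac{\rho+1}2>R_1>\dots>R_M>\frac{\rho-1}2$, and consecutive values differ by $\Omega(M^{-2})$. Every other dummy is farther from her than the whole ring, because $1-\cos\omega\ge8/M^2$ gives
\[
(R^2+\rho^2-2R\rho\cos\omega)-(R+1)^2\ \ge\ \rho^2(1-\cos\omega)-3\rho-3\ \ge\ 5\rho-3 .
\]
Set $R_0=\rho/2+1$ and $R_{M+1}=\rho/2-1$. For $i\in[M+1]$, let $V_{k,i}$ be the fixed voter with $R=(R_{i-1}+R_i)/2$. Her ranking begins with $\pi_k$, with $z_k$ inserted in position $i$. All comparisons that involve a ring candidate hold with margin $M^{-O(1)}$. For large $C'$ they are therefore unchanged when we use the true radii and round all coordinates to multiples of $\varepsilon^2$.

Let \emph{round $i$} consist of the voters $V_{k,i}$ for all $k\in\Z_M$. Each ring candidate takes each position in exactly one $\pi_k$, so a round gives all ring candidates the same score. Now fix a ring candidate $a$ and $i\in[M]$, and let $a$ be the $i$th candidate of $\pi_k$. If we replace $V_{k,i}$ by $V_{k,i+1}$ in round $i$, then $a$ gains $\delta_i$ points and no other ring candidate is affected. Thus, using $M$ fixed voters, we can give any one ring candidate an advantage of $\delta_i$ over all the others.

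\emph{Scores.} Let $\Lambda=B\,s(1)=B\sum_{i=1}^M\delta_i$. By~\eqref{eq:target}, each $\tau_c$ is an integer combination of $\delta_1,\dots,\delta_M$ with coefficients of absolute value at most $B$. So is $n\,s(M)=n\,\delta_M$. Hence, with polynomially many modified rounds, we can give each $c\in K$ the advantage $\Lambda-\tau_c$ and give $c^*$ the advantage $\Lambda-n\,s(M)$, while the fillers get none. Let $n'$ be the number of all voters so far. We add $n'$ copies of round $M+1$.

Each of the first $n'$ voters gives $c^*$ at least $0$ points and gives a dummy at most $s(1)$. Each added round gives $c^*$ at least $s(1)$ points and gives a dummy at most $0$. So no dummy beats $c^*$. Let $D$ be the score that all ring candidates receive from the rounds, apart from their advantages. Then $c^*$ has $D+\Lambda$ points, and a filler has at most $D+n\,s(1)\le D+\Lambda$. A candidate $c\in K$ that receives $x_c$ points from the voters of the system has $D+\Lambda+x_c-\tau_c$ points.

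Therefore $c^*$ wins if and only if $x_c\le\tau_c$ for all $c\in K$, that is, $x=\tau$. By Lemma~\ref{lem:circle} and Definition~\ref{def:encode}, this is possible if and only if $\I$ is feasible. Scaling by $\varepsilon^{-2}$ makes all coordinates polynomially bounded integers.
\end{proof}

\subsection{Setting the Scores at the Two Ends}

Lemma~\ref{lem:top} does not reach the last positions of the score vector. We will need these positions only when the vector is constant from its second entry up to them, and then a direct construction works.

\begin{lemma}\label{lem:flat}
Let $\gamma\ge0$ and $\alpha\ge\beta\ge0$. Suppose that a split valence system of size $B$ with $h\ge4$ candidates encodes $\I$ under $(\gamma,0,\dots,0,-\beta,-\alpha)$. Let $s$ be the vector of the same form and of length $m\ge h+5$. Then we can compute a restricted instance for $s$ that represents $\I$. The running time and the coordinates are polynomial in $B$ and $m$.
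\end{lemma}

\begin{proof}
We enlarge the valence system and apply Lemma~\ref{lem:circle} at the end.

\emph{Candidates.} Add $c^*$ at position $B+1$, two \emph{fillers} at $-B-2$ and $-B-1$, and $m-h-3\ge2$ fillers at $B+2,B+3,\dots$. Give all new candidates the valence $R$, and raise each valence in $K^+$ by $2R$. For a sufficiently large, polynomially bounded $R$, the original voters rank the new candidates strictly between $K^+$ and $K^-$. They give the new candidates $0$ points and give $K$ the same scores as before. Their weakly and strictly available rankings, restricted to $K$, are unchanged, since the finitely many new crossings can be avoided.

\emph{Voters.} Let $Y\ge1$ be a polynomially bounded integer that is at least ten times every difference of valences. Consider a voter of intensity $\pm Y$ whose interval has length $1/10$ and center $\xi\in\frac14+\frac12\Z$. By~\eqref{eq:wall} she has only one available ranking. It lists the candidates by increasing distance from $\xi$ if $y=Y$, and by decreasing distance if $y=-Y$. The two leftmost and the two rightmost candidates are fillers. This gives two kinds of voters.
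\begin{itemize}
\item $\mathrm{top}(c)$ has $y=Y$ and $\xi=t_c+\frac14$. She ranks $c$ first, and her last two candidates are fillers.
\item $\mathrm{bot}(c,e)$, for candidates $c,e$ that are consecutive on the line, has $y=-Y$, and $\xi$ is their midpoint moved by $\frac14$ towards $c$. She ranks $c$ last, $e$ second to last, and a filler first.
\end{itemize}

\emph{Scores.} List $K\cup\{c^*\}$ from left to right as $c_1,\dots,c_{h+1}$, and let $c_0$ and $c_{h+2}$ be the adjacent fillers. By~\eqref{eq:target}, for $i\le h$ we can write $\tau_{c_i}=\gamma F_i-\beta G_i-\alpha H_i$ with integers $F_i,G_i,H_i$ of absolute value at most $2B$. For $c_{h+1}=c^*$ set all three to $0$. Let $\Lambda=2B(h+1)$, and define
\[
u_0=v_0=\Lambda,\qquad u_i=2\Lambda-H_i-v_{i-1},\qquad v_i=2\Lambda-G_i-u_{i-1}\qquad(i\in[h+1]).
\]
By induction, $u_i$ and $v_i$ are within $2Bi$ of $\Lambda$, so they are non-negative. For $i=0,\dots,h+1$, add $u_i$ copies of $\mathrm{bot}(c_i,c_{i+1})$ and $v_i$ copies of $\mathrm{bot}(c_{i+1},c_i)$. For $i\in[h+1]$, these voters rank $c_i$ last exactly $2\Lambda-H_i$ times, and second to last exactly $2\Lambda-G_i$ times.

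Next, for every two fillers $z,z'$ that are consecutive on the line, add $2\Lambda$ copies each of $\mathrm{bot}(z,z')$ and $\mathrm{bot}(z',z)$. Every filler belongs to such a pair. Finally, let $\Lambda'$ be $2B$ plus the number of all voters so far, and add $\Lambda'-F_i$ copies of $\mathrm{top}(c_i)$ for each $i\in[h+1]$.

The score of $c^*$ is $D=\gamma\Lambda'-2\Lambda(\alpha+\beta)$. A filler is ranked first at most $\Lambda'$ times, and it takes each of the last two positions at least $2\Lambda$ times. So it has at most $D$ points. A candidate $c\in K$ that receives $x_c$ points from the original voters has $D+x_c-\tau_c$ points. Hence $c^*$ wins if and only if $x=\tau$.

The enlarged system has a size $B'$ that is polynomial in $B$ and $m$. Apply Lemma~\ref{lem:circle} with $\omega=(B')^{-C}$ and $\varepsilon=\omega^3$, round, and scale by $\varepsilon^{-2}$. By Definition~\ref{def:encode}, the resulting instance represents $\I$.
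\end{proof}

\subsection{The Dichotomy}

It remains to show that one of the three encodings applies to every long score vector that is not simple.

\begin{theorem}\label{thm:uniform}
There are a polynomial $P$ and a polynomial-time algorithm with the following property. Given an instance $\I$ of two-choice scheduling and a non-simple score vector $s$ of length $m\ge P(N+L)$, the algorithm outputs a restricted instance of $\pw2$ for $s$ that represents $\I$ and whose coordinates are polynomial in $m$.
\end{theorem}

\begin{proof}
Let $k=L+1+4N$ and $H=2k+10$. Choose $P$ so that $m\ge3H$, and so that Lemma~\ref{lem:top} applies to the systems of Lemmas~\ref{lem:middle} and~\ref{lem:end} for every $p\le2H$. This is possible because the size bounds for these systems do not depend on the scores. Let $\delta_i$ be the gaps of $s$.

\emph{Case 1: $\delta_i>0$ for some $i$ with $H\le i\le2H$.} Lemma~\ref{lem:middle} gives an encoding under $(s(i-k+1),\dots,s(i+k))$. Apply Lemma~\ref{lem:top} with $p=i-k$.

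\emph{Case 2: Case 1 does not hold, and $\delta_i>0$ for some $i$ with $2\le i<H$.} Take the largest such $i$. Then $s(i+1)=\dots=s(2H+1)$. Up to an additive constant, the $5N+2$ entries starting from $s(i-1)$ form a vector $(\alpha,\beta,0,\dots,0)$ with $\alpha\ge\beta>0$. Apply Lemma~\ref{lem:end}, and then Lemma~\ref{lem:top} with $p=i-2$.

In the remaining cases $\delta_2=\dots=\delta_{2H}=0$. Since $s$ is not simple, there is a least $i\ge2$ with $\delta_i>0$, and $i>2H$. We normalize $s$ so that $s(2)=0$.

\emph{Case 3: $i\le m-2$.} The first $i+2$ entries of $s$ are $(\gamma,0,\dots,0,-\beta,-\alpha)$ with $\gamma\ge0$ and $\alpha\ge\beta>0$. The reversal of the system of Lemma~\ref{lem:end} encodes $\I$ under $(0,\dots,0,-\beta,-\alpha)$. Add to it one candidate at a new position, with target $n\gamma$ and with a valence so large that every voter always ranks it first. This gives a split system with $5N+3$ candidates that encodes $\I$ under $(\gamma,0,\dots,0,-\beta,-\alpha)$. Apply Lemma~\ref{lem:flat} with length $i+2$, and then Lemma~\ref{lem:pad}.

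\emph{Case 4: $i=m-1$.} Since $s$ is not simple, $\delta_1>0$. So $s=(\gamma,0,\dots,0,-\alpha)$ with $\gamma,\alpha>0$. Apply Lemma~\ref{lem:both}, and then Lemma~\ref{lem:flat} with $\beta=0$.
\end{proof}

For the tractable side we use the result of Imber et al.~\cite{imber} that, for every fixed $d$, $\pw d$ is solvable in polynomial time under plurality and under veto.

\begin{theorem}\label{thm:dichotomy}
Let $d\ge2$ be fixed. Under a pure positional scoring rule, $\pw d$ is in P if the rule is plurality or veto, and it is NP-complete otherwise. NP-completeness also holds for every rule, pure or not, whose vectors $s_m$ are non-simple for all sufficiently large $m$. The hardness holds for every tie-breaking, even if the voters are uncertain only on the first issue and all coordinates are polynomially bounded integers.
\end{theorem}

\begin{proof}
Suppose that $s_m$ is non-simple for all sufficiently large $m$. Given $\I$, we compute $s_m$ for such an $m\ge P(N+L)$ of polynomial size and apply Theorem~\ref{thm:uniform}. We set all coordinates beyond the first two to $0$. By Lemma~\ref{lem:sched}, $\pw d$ is NP-hard.

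Now consider a pure rule. Deleting an entry from a simple vector leaves a simple vector. So if one $s_m$ is non-simple, all later ones are too, and the problem is NP-complete. Otherwise every $s_m$ is a plurality vector or a veto vector. For $m\ge3$, inserting an entry cannot turn one of these two types into the other. Hence the rule is plurality or veto, and the problem is in P by~\cite{imber}.
\end{proof}

\section{Spatial Voting with Weighted Voters}\label{sec:weighted}

In $\wpw d$ each voter has a positive integer weight, given in binary, which multiplies the points she awards. For $d=1$, $k$-approval is tractable when $k\ge m/2$~\cite{ssw}. We show that for $d\ge2$ every non-constant vector on three or more candidates is hard. With two candidates the problem is easy, since every voter who can rank $c^*$ first may be assumed to do so.

\begin{theorem}\label{thm:weighted}
For every fixed $d\ge2$ and every fixed non-constant score vector $s$ of length $m\ge3$, $\wpw d$ is NP-complete.
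\end{theorem}

\begin{proof}
Membership in NP follows as in the unweighted case. For hardness it suffices to take $d=2$. We reduce from \textsc{Partition}: given positive integers with sum $2W$, decide whether some of them sum to $W$. Let $p\in\{0,\dots,m-3\}$ be the least index with $s(p+1)>s(p+3)$.

Put $c^*$ at the origin and let $O=(1,0)$. Put candidates $a$ and $b$ at two further rational points of the unit circle around $O$, both within distance $1/4$ of $c^*$. The other $m-3$ candidates are dummies. If $p=0$, we place them far away as in Lemma~\ref{lem:pad}. If $p\ge1$, we place them at distinct rational points of the unit circle around $c^*$, with $p$ of them at distance less than $1$ from $O$ and the others at distance more than $1$ from $O$. This configuration depends only on $s$.

In a small neighborhood of $O$, the candidates $a,b,c^*$ occupy positions $p+1,p+2,p+3$. Their three bisectors are distinct lines through $O$, so all six orders of $a,b,c^*$ occur there. One of the gaps $\delta_{p+1},\delta_{p+2}$ is positive; call it $\delta$. On one half of the bisector of $a$ and $b$ the candidate $c^*$ follows both of them, and on the other half it precedes both. Hence there is a small box near $O$ in which exactly two orders of $a,b,c^*$ occur, and these differ by exchanging $a$ and $b$ across the gap $\delta$.

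For each input number we create a voter with this box and with that number as her weight. For each of the other four orders we create a fixed voter of weight $W$ near $O$. Suppose that the voters in the box who prefer $a$ to $b$ have total weight $W+\Delta$. With $S=2W(s(p+1)+s(p+2)+s(p+3))$, the scores of $c^*$, $a$ and $b$ are $S$, $S+\delta\Delta$ and $S-\delta\Delta$. So neither $a$ nor $b$ beats $c^*$ if and only if $\Delta=0$. This completes the proof for $p=0$.

If $p\ge1$, then $s(1)=s(2)=s(3)$. For each dummy $z$ we add a fixed voter of weight $6W$ at the point $-z/4$. She is within distance $1/2$ of $a,b,c^*$, she is at distance at least $3/4$ from every dummy, and $z$ is her unique farthest candidate. So she gives $s(1)$ to each of $a,b,c^*$ and $s(m)$ to $z$, multiplied by her weight. The new voters do not change the differences among $a,b,c^*$. They give $c^*$ a lead of at least $6W(s(1)-s(m))$ over every dummy. The earlier voters have total weight $6W$ and cannot overturn this lead. Hence $c^*$ is a possible winner if and only if $\Delta=0$ can be achieved, that is, if and only if the partition exists.
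\end{proof}

\section{Conclusion}

We classified the possible winner problem in partial spatial voting for all pure scoring rules and every fixed $d\ge2$. Unless P${}={}$NP, plurality and veto are the only tractable pure rules, and with weights even these two are hard. So, for the other pure rules, the algorithms of~\cite{imber,ssw} for one issue cannot be extended to a second issue, even one on which every opinion is known. Our reductions place voters on many different horizontal lines, and they give no information about $d=1$.

Several questions remain. Our proof for $k$-veto uses voters with many ranking completions. Is $k$-veto tractable in the plane when each voter has only a bounded number of them? It would also be interesting to classify the rules when all boxes are translates of one box, as would be the case for a survey with a uniform margin of error. Finally, Lemma~\ref{lem:circle} relies on the curvature of the Euclidean circle, and we do not know whether the same dichotomy holds for the $\ell_1$ distance.

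\end{document}
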